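# Polynomial Bounds for Norm-Optimal Stabilization subject to Arbitrary Sparsity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a strictly proper linear time-invariant (LTI) plant with $m$ outputs is to be stabilized by an LTI controller that has $n$ free entries and zeros elsewhere. The entries of the plant may be any real quotients of $H^\infty$ functions, and quadratic invariance (QI) is not assumed. Let $\gamma$ be the infimum of the $H^\infty$ norm of the closed loop. Let $\delta$ be the fixed-mode margin, which is read off pointwise from minors of the normalized factorization of the plant. We prove that
$$\delta^{-1/m}\le\gamma\le(2/\delta)^{C^n},$$
where $C$ is an absolute constant. Hence, for each sparsity pattern, the best robustness margin is polynomially equivalent to the distance from the normalized factors to factors with an unstable fixed mode, independently of the order of the plant. The main tool is a corona theorem with polynomial estimates for a multilinear Bézout equation. We also determine the worst-case exponent in two cases: it is $2$ under QI, and $2n$ for triangular plants with diagonal controllers. Its exact growth with $n$ for general plants is left open.

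## I. Introduction

This paper asks how large the closed-loop gain must be when an LTI plant is stabilized by an LTI controller with prescribed zero entries. A stabilizability test does not answer this question, since a plant that passes the test may admit only extremely fragile controllers.

### A. Previous Results

Sabău and Martins [1] treat rational plants and sparsity constraints that are QI in the sense of [2]. They reduce stabilizability to exact model matching and write the minimization of the closed-loop norm as a convex program. Both steps depend on QI, and neither estimates the optimal value.

Without QI, a rational plant is stabilizable exactly when it has no unstable fixed mode. This is due to Wang and Davison [3] for block-diagonal controllers; see [4] for arbitrary patterns. Corfmat and Morse [5] obtain controllers by closing local loops with generic gains. Fixed modes are described by minors of coprime factors in [6], and approximate fixed modes are quantified in [7]. These works do not bound the optimal cost independently of the order of the plant.

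For unconstrained controllers such a bound is classical. Stabilizability over $H^\infty$ amounts to a Bézout equation [8], whose least solution norm is the reciprocal of the best robustness margin [9]. Carleson's corona theorem [10] and its matrix versions [11], [12] bound this norm by a power of a pointwise quantity. Under a sparsity constraint the equation becomes multilinear, and these theorems no longer apply.

The two-loop equation is a form of Kaplansky's condition [13]. It is studied over general rings in [14], by solving modulo a determinant and then lifting the solution under a stable rank hypothesis. The stable ranks of complex and real $H^\infty$ were found in [15], [16], [17]. To our knowledge, no polynomial estimate independent of the order was available, even for two scalar loops.

### B. Contributions of this paper

We address the following problem.

**Problem I.1.** A plant and an arbitrary sparsity constraint are given. Is the norm-optimal cost bounded by a power of the inverse distance to an unstable fixed mode, independently of the order of the plant? If so, how does the power depend on the constraint?

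For strictly proper plants and the $H^\infty$ norm, Theorem IV.1 and Corollary IV.5 answer the first question affirmatively, with distance measured on the normalized factors. On the second question we obtain the following, up to logarithmic factors.

| Plant and constraint | Worst-case exponent of $1/\delta$ |
|---|---|
| QI constraint, any dimensions | exactly $2$ |
| Triangular plant, $n$ scalar loops | exactly $2n$ |
| Any plant, $n$ free entries | between $2n$ and $C^n$ |

The proof closes one loop at a time, in the spirit of [5], and follows the algebraic outline of [14]. The main difficulty is the lifting step, because the stable rank one property [15] has no polynomial estimate (Remark IV.6). We replace it by Proposition IV.4, which approximates the *direction* of a pair of stable functions by that of a coprime pair, with polynomial loss. Its proof uses a stopping time of the kind introduced by Carleson [10] and refined by Bourgain [18].

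### C. Paper organization

Section II fixes notation, and Section III introduces the fixed-mode margin. Section IV contains the main result. Section V determines the two sharp exponents, and Section VI concludes. Appendix I proves two approximation results. Appendix II states the classical theorems (T1)–(T4) that we use.

## II. Preliminaries

The variable $\lambda$ is $1/z$ in discrete time and $(1-s)/(1+s)$ in continuous time. We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathbb D$ | Open unit disc |
| $f^\#(\lambda)$ | $\overline{f(\bar\lambda)}$, taken entrywise |
| $\mathbb A$ | Stable functions: $f\in H^\infty(\mathbb D)$ with $f^\#=f$ |
| $\mathbb F$ | Field of fractions of $\mathbb A$ |
| $\lvert\cdot\rvert$ | Pointwise Euclidean (Frobenius) norm |
| $\lVert\cdot\rVert$ | Supremum over $\mathbb D$ of the operator norm |
| $b_a(\lambda)$ | $(\lambda-a)/(1-\bar a\lambda)$ |

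Inequalities between functions hold on all of $\mathbb D$ unless a set is indicated. The letters $C,c$ denote positive constants that may change between occurrences and are absolute unless stated otherwise. For $t\le1/2$ we absorb constant factors into powers $t^{\pm C}$.

The plant is $G\in\mathbb F^{m\times p}$. **Throughout, $G$ is strictly proper.** Of this assumption we use only that $G(\lambda_k)\to0$ along some sequence in $\mathbb D$.

A controller $K\in\mathbb F^{p\times m}$ *stabilizes* $G$ if $\det(I+GK)\not\equiv0$ and
$$H(G,K)=\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}I&G\end{bmatrix}$$
is stable. The closed-loop matrix in [1] differs from this one by signs and an identity block, so the two norms differ by at most one. A stabilizing controller is automatically proper, because $K=Q(I-GQ)^{-1}$, where $Q$ is the lower left block of $H(G,K)$.

### A. Normalized Factorizations

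The rows $[f_1\ f_2]$ with entries in $H^2$ and $f_2=f_1G$ form a closed shift-invariant subspace of rank $m$. By (T2), it consists of the $H^2$ combinations of the rows of a matrix
$$W=[\tilde M\ \ \tilde N]\in\mathbb A^{m\times(m+p)},\qquad G=\tilde M^{-1}\tilde N,$$
with $WW^*=I$ almost everywhere on the circle. We call $W$ the *normalized factorization* of $G$. It is unique up to a constant orthogonal left factor, and it is rational when $G$ is. We do not assume that it has a stable right inverse.

**Proposition II.1.** *$K$ stabilizes $G$ if and only if*
$$V(K)=\begin{bmatrix}I\\K\end{bmatrix}(\tilde M+\tilde NK)^{-1}$$
*exists and is stable. In that case $\|H(G,K)\|=\|V(K)\|$.*

*Proof.* We have $H(G,K)=V(K)W$, which gives sufficiency. If $H(G,K)$ is stable, its rows lie in the subspace above, so $V(K)$ has entries in $H^2$. On the circle $V(K)=H(G,K)W^*$. This gives stability and the equality of norms. ∎

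## III. Fixed Modes subject to Sparsity Constraints

### A. The Fixed-Mode Margin

Let $K^{\rm bin}$ be a binary $p\times m$ matrix. Let $E$ be the set of positions of its ones, and let $n$ be their number. The sparsity constraint $\mathcal S$ consists of the matrices in $\mathbb F^{p\times m}$ that vanish outside $E$. The optimal cost is
$$\gamma=\inf\{\|H(G,K)\|:K\in\mathcal S\text{ stabilizes }G\},\qquad\inf\emptyset=\infty .$$

For a set $J$ of $m$ indices in $\{1,\dots,m+p\}$, let $W_J$ consist of the columns $J$ of $W$. For an $(m+p)\times m$ matrix $U$, let $U_J$ consist of its rows $J$.

**Definition III.1.** The set $J$ is *admissible* if $\det\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]_J\not\equiv0$ for some $K\in\mathcal S$. A *fixed mode* of $W$ is a point of $\mathbb D$ at which all admissible minors $\det W_J$ vanish. The *fixed-mode margin* is
$$\delta=\inf_{\lambda\in\mathbb D}\Big(\sum_{J\text{ admissible}}|\det W_J(\lambda)|^2\Big)^{1/2}.$$

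The Cauchy–Binet formula gives $\delta\le1$. Each maximal minor of $\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]$ is a signed sum of monomials $\prod_{e\in T}K_e$ with $T\subseteq E$, and different minors share no monomial. Therefore
$$\det(\tilde M+\tilde NK)=\sum_{T\subseteq E}a_T\prod_{e\in T}K_e,\qquad K\in\mathcal S. \tag{1}$$
Here each $a_T$ is zero or, up to sign, an admissible minor of $W$, and every admissible minor occurs. Thus the fixed modes are the points at which (1) vanishes for every constant $K\in\mathcal S$.

### B. A Multilinear Bézout Equation

Let $D_J$ be the $(m+p)\times m$ matrix whose rows $J$ form the adjugate $\operatorname{adj}W_J$ and whose other rows are zero. Then $\|D_J\|\le1$ and $WD_J=(\det W_J)I$. Differentiating the Cauchy–Binet formula with respect to $W$ gives
$$U\operatorname{adj}(WU)=\sum_J(\det U_J)D_J. \tag{2}$$

**Proposition III.2.** *Let $v_e=[y_e\ x_e]\in\mathbb A^{1\times2}$ and $|v_e|\le1$ for $e\in E$. Suppose that*
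$$\chi=\sum_{T\subseteq E}a_T\prod_{e\in T}x_e\prod_{e\notin T}y_e$$
*satisfies $|\chi|\ge\sigma>0$. Then $K_e=x_e/y_e$ defines a stabilizing controller in $\mathcal S$, and $\|H(G,K)\|\le2^{n/2}/\sigma$.*

*Proof.* Along the sequence $\lambda_k$ we have $\tilde N\to0$, so $a_T\to0$ for $T\neq\emptyset$. Hence no $y_e$ is identically zero. By (1), $\chi=\det(\tilde M+\tilde NK)\prod_e y_e$.

By (2), $\chi V(K)$ is obtained from the sum defining $\chi$ by replacing each minor $\det W_J$ by $D_J$. Its operator norm is therefore at most $\prod_e(|x_e|+|y_e|)\le2^{n/2}$. Proposition II.1 completes the proof. ∎

## IV. Main Result

**Theorem IV.1.** *There is an absolute constant $C$ such that, for every strictly proper $G\in\mathbb F^{m\times p}$ and every sparsity constraint with $n$ free entries, the following hold.*

- ***Lower bound:*** *$\gamma\ge\delta^{-1/m}$. In particular, no stabilizing controller in $\mathcal S$ exists if $\delta=0$.*
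- ***Upper bound:*** *If $\delta>0$, there is a stabilizing $K\in\mathcal S$ with*
$$\|H(G,K)\|\le(2/\delta)^{C^n}.$$
*If $G$ is rational, then $K$ can be chosen rational.*

The upper bound comes from the next theorem, which says that one loop can be closed at a polynomial loss of margin.

**Theorem IV.2.** *There is an absolute constant $C$ with the following property. If $N\ge1$, $0<\sigma\le1/2$, and $A\in\mathbb A^{2\times N}$ satisfies $\sigma\le|A|\le1$, then some $v\in\mathbb A^{1\times2}$ satisfies $|v|\le1$ and $|vA|\ge\sigma^C$.*

*Proof of Theorem IV.1.* **Lower bound.** Let $K\in\mathcal S$ stabilize $G$, and put $V=V(K)$. Then $WV=I$, and $\det V_J=0$ unless $J$ is admissible. By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,
$$1\le\Big(\sum_{J\text{ admissible}}|\det W_J|^2\Big)^{1/2}\det(V^*V)^{1/2}.$$
Hence $1\le\delta\|V\|^m$.

**Upper bound.** Put $\sigma_0=2^{-n/2}\delta/2$. The vector $2^{-n/2}(a_T)_{T\subseteq E}$ has norm between $\sigma_0$ and $1$.

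Choose $e\in E$ and arrange this vector as a matrix with two rows. Its columns are indexed by the sets $T\subseteq E\setminus\{e\}$, and column $T$ holds the entries indexed by $T$ and $T\cup\{e\}$. Multiply this matrix by the row $v_e$ from Theorem IV.2. The result is indexed by the subsets of $E\setminus\{e\}$, and its norm lies between $\sigma_0^C$ and $1$.

After $n$ such steps we reach the scalar $2^{-n/2}\chi$, whose modulus is at least $\sigma_0^{C^n}$. Proposition III.2 gives a controller with
$$\|H(G,K)\|\le\sigma_0^{-C^n}\le(2/\delta)^{(2C)^n}.$$

If $G$ is rational, the $a_T$ are uniformly continuous on $\mathbb D$. Replace each $v_e(\lambda)$ by a Fejér polynomial of $v_e(r\lambda)$. For $r$ near $1$ and large degree, the new $\chi$ is uniformly close to $\chi(r\lambda)$. We obtain a rational controller at the loss of a factor of at most two, which is absorbed in the bound. ∎

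### A. Closing One Loop

We use two approximation results, both proved in Appendix I. The first is a variant of Carleson's interpolation lemma [10].

**Proposition IV.3.** *Let $d\le16$ and $\Phi\in\mathbb A^d$ with $|\Phi|\le1$. Let $0<\eta\le1/2$ and $\Omega=\{|\Phi|<\eta\}$. Suppose that $f$ is holomorphic on $\Omega$, with $f^\#=f$ and $|f|\le1$. Then some $g\in\mathbb A$ satisfies*
$$|g|\le\eta^{-C}\ \text{ on }\mathbb D,\qquad|g-f|\le\eta^{-C}|\Phi|\ \text{ on }\Omega .$$

**Proposition IV.4.** *Let $F\in\mathbb A^{1\times2}$ with $|F|\le1$, and let $0<\varepsilon\le1/2$. There are $\hat F\in\mathbb A^{1\times2}$ and $b\in\mathbb A$ such that*
$$\varepsilon^C\le|\hat F|\le2\ \text{ on }\mathbb D,\qquad|\hat F-bF|\le\varepsilon|b|\ \text{ on }\{|F|>\varepsilon\}.$$

*Proof of Theorem IV.2.* **Step 1: reduction to a square matrix.** Apply (T1) to the entries of $A$. It gives $B\in\mathbb A^{N\times2}$ with $\operatorname{tr}(AB)=1$ and $|B|\le L=\sigma^{-C}$. Put $P=AB$ and $w=\det P$. Then $|P|\le L$ and $|w|\le L^2$. Since $|vP|\le L|vA|$, it suffices to bound $|vP|$ from below.

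**Step 2: a solution where $w$ is small.** On $\Omega=\{|w|<1/8\}$, the eigenvalues of $P$ are
$$t_\pm=\tfrac12\big(1\pm\sqrt{1-4w}\big),$$
with the principal square root. They satisfy $|t_+|\ge1/2$ and $|t_+-t_-|\ge1/2$. Thus
$$\Pi=(P-t_-I)/(t_+-t_-)$$
is a holomorphic idempotent of rank one, with $\Pi P=t_+\Pi$ and $|\Pi|\le CL$.

By the maximum principle, each component of $\Omega$ is simply connected. Identify one such component with $\mathbb D$ by a Riemann map. The rows $f\Pi$, where $f$ has entries in $H^2$, form a shift-invariant subspace of rank one. It is closed because $\Pi$ is a bounded idempotent.

By (T2), this subspace is generated by a row $\ell$ with $|\ell|=1$ on the circle. Hence $\Pi=\theta\ell$ for a column $\theta$ with entries in $H^2$. On the circle $|\theta|=|\Pi|$, so $|\theta|\le CL$ everywhere. Moreover $\ell\theta=\operatorname{tr}\Pi=1$. It follows that $|\ell|\ge c/L$, that $\ell\Pi=\ell$, and that $\ell P=t_+\ell$. Therefore
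$$|\ell|\le1,\qquad|\ell P|\ge c/L. \tag{3}$$

A component that is invariant under conjugation meets the real axis. For such a component we use a Riemann map that commutes with conjugation, together with the real form of (T2). The other components come in conjugate pairs, and we define $\ell$ on one member of each pair and reflect. Then (3) holds on all of $\Omega$, and $\ell^\#=\ell$.

**Step 3: extension to the disc.** Apply Proposition IV.3 to the entries of $\ell$, with $\Phi=w/L^2$ and $\eta=1/(8L^2)$. We obtain a stable row of norm at most $\sigma^{-C}$ that differs from $\ell$ by at most $\sigma^{-C}|w|$ on $\Omega$. Normalize this row and use (3). We get $F\in\mathbb A^{1\times2}$ and $\tau=\sigma^C$ such that
$$|F|\le1,\qquad|FP|\ge\tau\ \text{ on }\{|w|\le\tau\}.$$

**Step 4: restoring coprimeness.** Apply Proposition IV.4 with $\varepsilon=\tau/(2L)$. Where $|w|\le\tau$, we have $|F|\ge\tau/L>\varepsilon$. At these points $|\hat F|\le2|b|$, and so
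$$|\hat FP|\ge|b|(\tau-\varepsilon L)\ge\tau|\hat F|/4.$$
Where $|w|>\tau$, the smallest singular value of $P$ is at least $\tau/L$, so $|\hat FP|\ge\tau|\hat F|/L$. Since $|\hat F|\ge\varepsilon^C$ everywhere, $v=\hat F/2$ has the required properties. ∎

### B. Robustness and the Distance to a Fixed Mode

Define the *fixed-mode radius* by
$$\rho=\inf\{\|\Delta\|:\Delta\in\mathbb A^{m\times(m+p)},\ W+\Delta\text{ has a fixed mode}\}.$$
The choice $\Delta=-W$ shows that $\rho\le1$.

A stabilizing controller $K$ tolerates every perturbation with $\|\Delta\|<1/\|H(G,K)\|$, because $(W+\Delta)V(K)=I+\Delta V(K)$ then has a stable inverse. The next result says that if a ball of models contains no fixed mode, a single sparse controller stabilizes a ball of polynomially related radius.

**Corollary IV.5.** *There is a constant $\kappa$, depending only on $m$ and $p$, such that every strictly proper plant and every sparsity constraint satisfy*
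$$(\rho/2)^{\kappa}\le1/\gamma\le\rho .$$

*Proof.* If $K\in\mathcal S$ is stabilizing and $(W+\Delta)V(K)$ is invertible on $\mathbb D$, the Cauchy–Binet formula shows that $W+\Delta$ has no fixed mode. This gives $1/\gamma\le\rho$.

In the rest of the proof, constants depend on $m$ and $p$. For a constant matrix $X$, let $e(X)$ be the Euclidean norm of its admissible minors. By the Łojasiewicz inequality [21, Cor. 2.6.7], there is $\alpha\in(0,1]$ such that each complex contraction $X$ is within $Ce(X)^\alpha$ of a complex zero of $e$. We may choose the constants so that the same holds for real contractions and real zeros.

Take $\delta<t\le2$ and a point $a$ with $e(W(a))<t$. Put $\beta=|b_{\bar a}(a)|$.

Suppose that $\beta\ge t^{\alpha/2}$. Choose a complex matrix $\Delta_0$ of norm at most $Ct^\alpha$ with $e(W(a)+\Delta_0)=0$. Put $\Delta_1=\Delta_0b_{\bar a}/b_{\bar a}(a)$. Then $\Delta_1+\Delta_1^\#$ creates a fixed mode at $a$ and has norm at most $Ct^{\alpha/2}$.

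Suppose instead that $\beta<t^{\alpha/2}$. The hyperbolic midpoint $x$ of $a$ and $\bar a$ is real, and the Schwarz lemma gives $e(W(x))\le Ct^{\alpha/2}$. A real constant perturbation of norm at most $Ct^{\alpha^2/2}$ therefore creates a fixed mode at $x$.

Letting $t\downarrow\delta$ gives $\rho\le C\delta^{\alpha^2/2}$. Now apply Theorem IV.1. ∎

**Remark IV.6.** Polynomial estimates fail if the controller must itself be stable. For $0<a\le1/2$, take $G=\lambda b_a/b_{-a}$, for which $\delta\ge a^2/6$. Stable stabilizing controllers correspond to invertible functions $u=b_{-a}+\lambda b_aK$ in $\mathbb A$, that is, to units with $u(0)=a$ and $u(a)=2a/(1+a^2)$. Such units exist. If the cost is $g$, then $\log(g|u|)$ is positive and harmonic, and Harnack's inequality forces $g\ge e^{c/a}$.

## V. Sharp Exponents for Structured Plants

Let $\Gamma(\delta)=C\delta^{-2}\log(2/\delta)$ be the corona bound in (T1).

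### A. Quadratically Invariant Constraints

Let $G^{\rm bin}$ be the pattern of nonzero entries of $G$. The constraint $\mathcal S$ is QI under $G$ when $K^{\rm bin}G^{\rm bin}K^{\rm bin}\le K^{\rm bin}$ in Boolean arithmetic [1], [2]. In that case $K(GK)^j\in\mathcal S$ for all $K\in\mathcal S$ and $j\ge0$. As in [22], the Cayley–Hamilton theorem then gives
$$K\operatorname{adj}(I\pm GK)\in\mathcal S,\qquad K\in\mathcal S. \tag{4}$$

We show that the cofactor construction of the matrix corona theorem [11] respects such a constraint. Thus one scalar Bézout equation can replace the model-matching problem of [1].

**Theorem V.1.** *If $\mathcal S$ is QI under $G$ and $\delta>0$, then $\gamma\le\Gamma(\delta)$, whatever the dimensions.*

*Proof.* By (T1), there is a stable vector $(h_J)$ of norm at most $\Gamma(\delta)$, indexed by the admissible sets, with $\sum h_J\det W_J=1$. Put
$$V=\begin{bmatrix}V_1\\V_2\end{bmatrix}=\sum_Jh_JD_J.$$
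Then $WV=I$.

Let $\xi$ be a unit row and $\zeta$ a unit column. The number $\xi D_J\zeta$ is the derivative of $\det W_J$ in the direction $\zeta\xi$. After a unitary change of rows, we may assume that $\zeta$ is the first basis vector. These numbers are then the minors of the matrix obtained by replacing the first row of $W$ by $\xi$. By the Cauchy–Binet formula and Hadamard's inequality, their squared moduli sum to at most one. Hence $\|V\|\le\Gamma(\delta)$.

Let $Q_J$ be the last $p$ rows of $D_J\tilde M$. Identity (2) gives
$$(\det\tilde M)\,K\operatorname{adj}(I+GK)=\sum_J\det\left[\begin{smallmatrix}I\\K\end{smallmatrix}\right]_JQ_J .$$
By (4), the left side lies in $\mathcal S$ for every $K\in\mathcal S$. The coefficients of the admissible $J$ are linearly independent polynomials in the $K_e$. Hence each admissible $Q_J$ lies in $\mathcal S$, and so does $Q=V_2\tilde M$.

From $WV=I$ we get $V_1\tilde M=I-GQ$, which is invertible over $\mathbb F$ by strict properness. By (4), the controller $K=V_2V_1^{-1}=Q(I-GQ)^{-1}$ lies in $\mathcal S$. It satisfies $V(K)=V$. ∎

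### B. Triangular Plants with Diagonal Controllers

**Theorem V.2.** *If $G$ is a lower triangular $n\times n$ plant, $\mathcal S$ is the diagonal constraint, and $\delta>0$, then $\gamma\le(\sqrt2\,\Gamma(\delta))^n$.*

*Proof.* Let $w_i=[\alpha_i\ \beta_i]$ be the normalized factorization of $G_{ii}$. By triangularity,
$$a_T=f\prod_{i\in T}\beta_i\prod_{i\notin T}\alpha_i,\qquad f=\det\tilde M\Big/\prod_i\alpha_i.$$
By the construction of $w_i$, a function $h\in\mathbb F$ is stable whenever $hw_i$ is. Applying this $n$ times shows that $f$ is stable.

We have $\delta\le|f|\prod_i|w_i|\le1$, and boundary values give $|f|\le1$. Each of the rows $fw_1,w_2,\dots,w_n$ therefore has norm between $\delta$ and $1$. Applying (T1) to each row gives $v_1,\dots,v_n$ of norm at most $\Gamma(\delta)$ with $\chi=1$. Normalize these and use Proposition III.2. ∎

### C. An Example

**Proposition V.3.** *Let $n\ge1$ and $\epsilon>0$, and let $\mathcal S$ be the diagonal constraint. There are rational, strictly proper, lower triangular $n\times n$ plants with arbitrarily small $\delta>0$ and $\gamma\ge\delta^{-2n+\epsilon}$.*

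For $n=1$ the constraint is QI, and the statement reflects the known sharpness of the exponent $2$ in the corona theorem [20, App. 3]. For larger $n$, the same plants have unconstrained cost at most $\Gamma(\delta)$ by Theorem V.1. The larger exponent is therefore caused by the sparsity constraint.

*Proof.* Fix an integer $k\ge1$, a number $s\in(0,1)$, and distinct points $q_1,\dots,q_n\in(0,s/2)$. Constants in this proof depend on these choices. For small $a>0$, put
$$\alpha_i=b_{q_i+a}^k,\qquad\beta_i=\lambda b_{q_i}^k,\qquad M_0=\operatorname{diag}(\alpha_i)-Z,\qquad N_0=\operatorname{diag}(\beta_i),$$
where $Z$ has ones on the subdiagonal and zeros elsewhere. Let $G=M_0^{-1}N_0$. This is a discrete-time plant with $G(0)=0$.

We have $[M_0\ N_0]=RW$ with $R$ stable and $I\le RR^*\le5I$ on the circle. The vector of admissible minors of $[M_0\ N_0]$ has norm $\prod_i(|\alpha_i|^2+|\beta_i|^2)^{1/2}$. Its infimum lies between $ca^k$ and $Ca^k$, because at most one factor is small at any point. Hence $\det R$ is bounded away from zero, and the maximum principle gives $\|R^{-1}\|\le1$. It follows that $ca^k\le\delta\le Ca^k$.

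Let a diagonal $K$ stabilize $G$ with cost $g$. Then
$$\begin{bmatrix}I\\K\end{bmatrix}(M_0+N_0K)^{-1}=V(K)R^{-1}$$
is stable with norm at most $g$. Its entries include $y_i=(\alpha_i+\beta_iK_{ii})^{-1}$, $x_i=K_{ii}y_i$, and the product $y_1\cdots y_n$.

Since $\alpha_iy_i+\beta_ix_i=1$, the functions $y_i$ and $1/\alpha_i$ have the same Taylor coefficient of order $k-1$ at $q_i$. Its modulus is at least $ca^{1-2k}$ for small $a$. Cauchy's estimate gives
$$\max_{|\lambda|\le s}|y_i|\ge\Lambda:=ca^{1-2k}.$$

Let $O_i$ be the outer factor of $y_i$, and put $\vartheta=(1+s)/(1-s)$. Harnack's inequality gives
$$\log(g/|O_i(0)|)\le\vartheta\log(g/\Lambda).$$
Also $\prod_i|O_i(0)|\le\|y_1\cdots y_n\|\le g$. Summing over $i$, we obtain
$$\log g\ge\frac{n\vartheta}{1+n(\vartheta-1)}\log\Lambda .$$
Since $\Lambda\ge c\,\delta^{-2+1/k}$, the claim follows by taking $k$ large, $s$ small, and then $a$ small. ∎

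## VI. Conclusions

For strictly proper plants and any fixed sparsity pattern, the optimal closed-loop $H^\infty$ norm lies between two powers of the inverse fixed-mode margin, independently of the order of the plant. Quadratic invariance is not needed for this, but it keeps the exponent at the unconstrained value $2$. Without it, $n$ scalar loops can force the exponent $2n$.

We have not closed the gap between $2n$ and $C^n$ for general plants. We have also not computed $C$, and the general construction is not offered as a numerical design method.

## Appendix I

### A. Proof of Proposition IV.3

Replace $\Phi(\lambda)$ and $f(\lambda)$ by $\Phi(r\lambda)$ and $f(r\lambda)$. The estimates below do not depend on $r<1$, so a normal family limit gives the general case. Averaging $g$ with $g^\#$ then makes it real.

Choose smooth functions of $\Phi$, denoted by $\varphi$ and $\psi$, with values in $[0,1]$ and the following properties:

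- $\varphi=1$ for $|\Phi|\le\eta/4$, and $\varphi=0$ for $|\Phi|\ge\eta/2$;
- $\psi=1$ for $|\Phi|\le\eta/2$, and $\psi=0$ for $|\Phi|\ge3\eta/4$;
- their derivatives of order $j\le2$ with respect to $\Phi$ and $\bar\Phi$ are $O(\eta^{-j})$.

Put $\xi_j=f\,\overline{\Phi_j}\,|\Phi|^{-2}\bar\partial\varphi$, extended by zero. Since $\partial\overline{\Phi'}=0$, we have
$$|\xi_j|^2+|\partial\xi_j|\le\eta^{-C}\big(\psi^2|f'|^2+|\Phi'|^2\big).$$
On the other hand,
$$\partial\bar\partial(\psi^2|f|^2)\ge\psi^2|f'|^2-4\psi|\partial\psi||f'|-|\partial\bar\partial\psi^2|\ge\tfrac12\psi^2|f'|^2-C\eta^{-2}|\Phi'|^2.$$
Also $\partial\bar\partial|\Phi|^2=|\Phi'|^2$. Hence a positive combination $U$ of $\psi^2|f|^2$ and $|\Phi|^2$ satisfies
$$0\le U\le\eta^{-C},\qquad|\xi_j|^2+|\partial\xi_j|\le\partial\bar\partial U.$$

By (T3), there are functions $u_j$ with $\bar\partial u_j=\xi_j$ and $|u_j|\le\eta^{-C}$. The function
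$$g=\varphi f-\sum_j\Phi_ju_j$$
is holomorphic and bounded by $\eta^{-C}$. Where $|\Phi|\le\eta/4$, this formula gives $|g-f|\le\eta^{-C}|\Phi|$. On the rest of $\Omega$, the same estimate follows from the bounds on $f$ and $g$. ∎

### B. Removing Small Regions of Near-Cancellation

Distances from now on are hyperbolic, with curvature $-1$, and $B(z,r)$ denotes a closed ball.

**Lemma A.1.** *Let $F\in\mathbb A^{1\times2}$, $|F|\le1$, and $0<\sigma\le1/2$. Suppose that every point is within distance $7$ of a point where $|F|\ge\sigma$. Then some $\hat F\in\mathbb A^{1\times2}$ satisfies $|\hat F-F|\le\sigma$ and $|\hat F|\ge\sigma^C$.*

*Proof.* **The components of a low sublevel set are bounded.** Fix absolute radii $r_0=\tanh(7/2)<r_1<r_2<1$. Given a point, use an automorphism of $\mathbb D$ to arrange that it lies in $|\lambda|\le r_0$ and that $|F(0)|\ge\sigma$. Let $f$ be the component of $F$ in the direction of $F(0)$.

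The function $f$ has $q\le C\log(1/\sigma)$ zeros $a_j$ in $|\lambda|\le r_2$. Let $b$ be their Blaschke product. Harnack's inequality gives $|f/b|\ge\sigma^C$ on $|\lambda|\le r_1$. By Chebyshev's bound for monic polynomials, some $r\in[r_0,r_1]$ satisfies
$$\prod_j\big|r-|a_j|\big|\ge\big((r_1-r_0)/4\big)^q.$$
Thus $|b|\ge\sigma^C$ on $|\lambda|=r$. It follows that $|F|\ge\eta$ on this circle, where $\eta=\sigma^C\le\sigma$.

Consequently each component $O$ of $\Omega=\{|F|<\eta\}$ lies in $|\lambda|\le r_1$ in a suitable coordinate. The first two derivatives of $F$ are bounded by $C$ on that disc.

**A real constant works on each component.** For $0<s<1$, cover $|\lambda|\le r_1$ by at most $C/s$ convex pieces of diameter at most $\sqrt s$. The image of one piece under $F$ has diameter at most $C\sqrt s$ and lies within $Cs$ of a complex affine line.

Write this line as $\alpha\cdot\zeta=\beta$ with $|\alpha|=1$. The real or the imaginary part of $\alpha$ has norm at least $1/\sqrt2$. Hence the vectors $x\in\mathbb R^2$ for which $|F+x|<s$ somewhere on the piece lie in a strip of width $Cs$. They also lie in a disc of radius $C\sqrt s$. Summing over the pieces, these vectors occupy an area of at most $C\sqrt s$.

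It follows that, for an absolute $c_1>0$ and every $0<\nu\le1$, there is $x_O\in\mathbb R^2$ with
$$|x_O|\le\nu,\qquad|F+x_O|\ge c_1\nu^4\ \text{ on }O.$$
We use the same vector on conjugate components.

**The constants extend to the disc.** Apply Proposition IV.3 to the entries of the locally constant function $x_O/\nu$, with $\Phi=F^{\otimes4}$ and threshold $\eta^4$. We get $g\in\mathbb A^{1\times2}$ with
$$|g|\le L,\qquad|g-x_O/\nu|\le L|F|^4\ \text{ on }O,$$
where $L=\sigma^{-C}$ does not depend on $\nu$. Choose
$$\nu=\min\{\eta/(2L),\ c_1/(32L^5)\},\qquad\hat F=F+\nu g.$$
Then $|\hat F-F|\le\sigma$. Where $|F|\ge2\nu L$, we have $|\hat F|\ge\nu L$. Every other point lies in $\Omega$, and there
$$|\hat F|\ge c_1\nu^4-\nu L(2\nu L)^4\ge c_1\nu^4/2.\qquad∎$$

### C. Proof of Proposition IV.4

The function $F$ may be very small on arbitrarily large regions, so Lemma A.1 does not apply to it. We add a meromorphic function that is almost a nonzero constant on those regions and almost zero where $|F|>\varepsilon$, and then we clear its denominator.

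We work in the upper half-plane, where conjugation becomes $z\mapsto-\bar z$. For a closed dyadic interval $I$, let $T(I)=I\times[|I|/2,|I|]$, and let $z_I$ be the midpoint of its top side. Then $T(I)\subset B(z_I,2)$. Put
$$\mu(I)=\max_{B(z_I,5)}|F|.$$

**Step 1: a packing estimate.** There is an absolute $M\ge1$ with the following property. If $\mu(J)>\varepsilon$, and $J_i\subset J$ are nonoverlapping dyadic intervals with $\mu(J_i)<\varepsilon^M$, then
$$\sum_i|J_i|\le|J|/2. \tag{5}$$

It suffices to treat finitely many $J_i$. The points $z_{J_i}$ form a regular set in the sense of (T4), with an absolute constant. Their Blaschke product $\beta$ satisfies $|\beta|\ge c_0$ outside the interiors of the balls $B(z_{J_i},1)$. The maximum principle on the complement of these balls gives
$$\log|F|\le\frac{M\log\varepsilon}{\log c_0}\,\log|\beta|.$$

Choose $z_0\in B(z_J,5)$ with $|F(z_0)|>\varepsilon$. This point lies outside the balls, so $-\log|\beta(z_0)|\le|\log c_0|/M$. We also have
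$$-\log|\beta(z_0)|\ge\sum_i\frac{2|J_i|\operatorname{Im}z_0}{|z_0-\overline{z_{J_i}}|^2}\ge\frac c{|J|}\sum_i|J_i|.$$
This proves (5) for large $M$.

**Step 2: a cutoff function.** Given $I$, consider the smallest dyadic $J\supseteq I$ with $\mu(J)\notin[\varepsilon^M,\varepsilon]$. Give $I$ the *state* $1$ if this $J$ exists and $\mu(J)<\varepsilon^M$. Otherwise give it the state $0$. Then
$$\text{state }1\ \Rightarrow\ \mu(I)\le\varepsilon,\qquad\text{state }0\ \Rightarrow\ \mu(I)\ge\varepsilon^M. \tag{6}$$

Call an interval a *switch* if its state differs from that of its parent. A switch of state $0$ has $\mu>\varepsilon$, and a switch of state $1$ has $\mu<\varepsilon^M$. Successive nested switches alternate in state, so by (5) their total length halves every two generations. Hence the switches inside any dyadic interval $R$ have total length at most $4|R|$.

Let $\mathcal C$ be the family of intervals $I$ for which some $I'$ of the opposite state has $z_{I'}\in B(z_I,10)$. We claim that
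$$\sum_{I\in\mathcal C,\ I\subseteq R}|I|\le C|R|. \tag{7}$$

The intervals $I$ and $I'$ have comparable lengths and are at Euclidean distance at most $C|I|$. If $I'\subseteq R$, the state changes along the path between them in the dyadic tree. Some switch $J\subseteq R$ therefore contains exactly one of them. If $I'\not\subseteq R$, take $J=R$.

In both cases $|I|\le C|J|$, and $I$ lies within $C|I|$ of an endpoint of $J$. For a given $J$, there are boundedly many such $I$ at each scale, so their total length is at most $C|J|$. Summing over $J$ proves (7).

Let $\varphi$ be the indicator of the union of the boxes of state $1$, averaged against a smooth, nonnegative, hyperbolically radial kernel of radius $1$. Then $\varphi$ is symmetric, $0\le\varphi\le1$, and $|\nabla\varphi|\le C/\operatorname{Im}z$.

Put $X=\operatorname{supp}\nabla\varphi$, and call a point *clear* if its distance from $X$ is at least $1$. The construction gives two facts.

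- **(a)** If $|F(z)|>\varepsilon$, then $z$ is clear and $\varphi(z)=0$. Indeed, the $1$-neighborhood of $\operatorname{supp}\varphi$ is covered by balls $B(z_I,5)$ of state $1$.
- **(b)** If $I\notin\mathcal C$, then $\varphi$ equals the state of $I$ on $B(z_I,7)$, and $B(z_I,5)$ consists of clear points. In particular, $X\subseteq\bigcup_{I\in\mathcal C}T(I)$.

**Step 3: meromorphic approximation of the cutoff.** We construct $b,h\in\mathbb A$ with $|b|\le1$ and $|h|\le C$ such that
$$|b|\ge\varepsilon^{C},\qquad|h/b-\varphi|\le\varepsilon^M/6\qquad\text{at clear points}. \tag{8}$$

Let $x_I$ be the left endpoint of $I$. By (7), for every $t\in T([0,1])$, all subsets of $\{x_I+|I|t:I\in\mathcal C\}$ are regular with one absolute constant. Let $c_0$ be the corresponding lower bound in (T4).

Choose an absolute $r\le c_0/2$ so small that the functions $f_a$ of (T4) satisfy $|f_a|\ge1/2$ on $B(a,r)$. This is possible by the Schwarz lemma. Choose an $r$-net $t_1,\dots,t_q$ in $T([0,1])$. The number $q$ is absolute.

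Let $Z_i$ consist of those points $x_I+|I|t_i$, $I\in\mathcal C$, that are within distance $r$ of $X$. Let $\beta_i$ be the Blaschke product of $Z_i$, and let $f_{i,a}$ be its interpolating functions. Then $|\beta_i|\le r$ on $B(a,r)$ for $a\in Z_i$, and $|\beta_i|\ge c_0$ at clear points.

These balls cover $X$. Using a measurable partition of $X$, write $\bar\partial\varphi=\sum_i\sum_{a\in Z_i}\xi_{i,a}$, where $\xi_{i,a}$ is supported in $B(a,r)$ and $|\xi_{i,a}|\le C/\operatorname{Im}a$. For an integer $k\ge1$, define
$$u_i(z)=\sum_{a\in Z_i}\frac{f_{i,a}(z)}{\pi}\int\frac{\beta_i(\zeta)^k\,\xi_{i,a}(\zeta)}{f_{i,a}(\zeta)(z-\zeta)}\,dA(\zeta),$$
where $dA$ is Euclidean area. Each integral has modulus at most $Cr^k$, uniformly in $z$. Since $\sum_a|f_{i,a}|\le C$, we get $|u_i|\le Cr^k$. By dominated convergence, $\bar\partial u_i=\beta_i^k\sum_a\xi_{i,a}$ in the sense of distributions.

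Put
$$b_*=\prod_i\beta_i^k,\qquad h_*=b_*\varphi-\sum_i(b_*/\beta_i^k)\,u_i .$$
Then $\bar\partial h_*=0$, so $h_*$ has a holomorphic representative, which is bounded by $C$. At clear points,
$$|b_*|\ge c_0^{qk},\qquad|h_*/b_*-\varphi|\le Cq(r/c_0)^k\le C2^{-k}.$$
Choose $k\le C\log(1/\varepsilon)$ so that the last quantity is at most $\varepsilon^M/6$. Then (8) holds for
$$b=b_*b_*^\#,\qquad h=\tfrac12\big(h_*b_*^\#+h_*^\#b_*\big).$$

**Step 4: reduction to Lemma A.1.** Let $\omega=\varepsilon^C$ be the lower bound for $|b|$ in (8), and put $\sigma_1=\omega\varepsilon^M/2$. Define
$$F_1=bF+3\varepsilon h\,[1\ \ 0].$$
At clear points, $F_1/b$ differs from $F+3\varepsilon\varphi[1\ \ 0]$ by at most $\varepsilon^M/4$.

For each $I\notin\mathcal C$, (6) and (b) give a point of $B(z_I,5)$ at which $|F_1|\ge\sigma_1$. In state $1$ we take $z_I$, and in state $0$ we take a point where $\mu(I)$ is attained.

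The set $\{z_I:I\in\mathcal C\}$ is regular and symmetric. By (T4) and symmetrization, some $g\in\mathbb A^{1\times2}$ equals $F_1/|F_1|$ on this set, with the value $[1\ \ 0]$ wherever $F_1=0$. It satisfies $|g|\le C_0$ for an absolute $C_0\ge1$. Put
$$\sigma=\sigma_1/(2C_0),\qquad F_2=F_1+\sigma g.$$
Every ball $B(z_I,5)$ now contains a point where $|F_2|\ge\sigma$. Hence every point is within distance $7$ of such a point. By (a), on the set $\{|F|>\varepsilon\}$ we have
$$|F_2-bF|+\sigma\le\tfrac14\varepsilon^M|b|+\sigma_1\le\varepsilon|b|. \tag{9}$$

Divide $F_2$, $b$ and $\sigma$ by one absolute constant so that $|F_2|\le1$. This preserves (9) and the bound $\sigma\ge\varepsilon^C$. Lemma A.1 gives $\hat F$ with $|\hat F-F_2|\le\sigma$ and $|\hat F|\ge\varepsilon^C$. Together with (9), this proves the proposition. ∎

## Appendix II

We state here the classical results used above.

**(T1) Corona theorem with estimates** ([10], [12], [20, App. 3]). If a finite vector $f$ over $H^\infty$ satisfies $0<\delta\le|f|\le1$, then $\sum f_jg_j=1$ has a holomorphic solution with $|g|\le C\delta^{-2}\log(2/\delta)$. The constant does not depend on the length of $f$. If $f=f^\#$, averaging gives $g=g^\#$.

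**(T2) Beurling–Lax theorem** [20]. A nonzero closed shift-invariant subspace $\mathcal M$ of $H^2(\mathbb C^{1\times d})$ equals $H^2(\mathbb C^{1\times r})\Theta$. Here $r$ is its rank over the meromorphic functions, and $\Theta$ is bounded and holomorphic with $\Theta\Theta^*=I$ almost everywhere on the circle. The rows of $\Theta$ may be any orthonormal basis of $\mathcal M\ominus\lambda\mathcal M$. If $\mathcal M^\#=\mathcal M$, they can therefore be chosen with $\Theta^\#=\Theta$.

**(T3) Wolff's theorem.** Let $\xi$ and $U$ be smooth near $\overline{\mathbb D}$. Suppose that $L\ge1$, $0\le U\le L$, and $|\xi|^2+|\partial\xi|\le\partial\bar\partial U$. Then $\bar\partial u=\xi$ has a smooth solution with $|u|\le CL$ in $\mathbb D$.

This is a form of [19, Ch. VIII, Thm. 1.2]. That theorem assumes that $|\xi|^2\log(1/|\lambda|)\,dA$ and $|\partial\xi|\log(1/|\lambda|)\,dA$ are Carleson measures with constants $L_1$ and $L_2$. It gives a solution that is continuous on $\overline{\mathbb D}$ and bounded by $C(\sqrt{L_1}+L_2)$ on the circle.

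In our setting, Green's formula gives $\int\log(1/|b_a|)\,\partial\bar\partial U\,dA\le CL$ for all $a\in\mathbb D$, so $L_1,L_2\le CL$. The bound extends to the interior because $\operatorname{Re}(e^{it}u)+U$ is subharmonic for every real $t$.

**(T4) Interpolation** ([19, Ch. VII, Thms. 1.1 and 2.1]). Call a subset $Z$ of the upper half-plane *regular* with constant $L$ if its points are at mutual distance at least $1/2$ and, for every interval $R$,
$$\sum_{a\in Z,\ \operatorname{Re}a\in R,\ \operatorname{Im}a\le|R|}\operatorname{Im}a\le L|R|.$$
Then the following hold, with constants $C$ and $c_0\in(0,1)$ depending only on $L$.

- There are bounded holomorphic functions $f_a$, $a\in Z$, with $f_a(a)=1$, $f_a=0$ on $Z\setminus\{a\}$, and $\sum_a|f_a|\le C$.
- The Blaschke product $\beta$ of $Z$ satisfies $|\beta(z)|\le\operatorname{dist}(z,Z)$. It satisfies $|\beta(z)|\ge c_0$ when $\operatorname{dist}(z,Z)\ge1/2$.

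The last bound holds because, at such points, $-\log|\beta(z)|\le C\sum_a\operatorname{Im}z\operatorname{Im}a/|z-\bar a|^2$, and regularity bounds this sum.
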